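# Identifiability of Partially Observed Linear Non-Gaussian Acyclic Models: A Short Proof by Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables obscure the causal graph of a linear non-Gaussian model. Jin et al. (2024) state that if every latent variable belongs to an *atomic unit*, a set with enough pure children, then the units and the structure among them are identifiable. They add that the whole graph is identifiable when no unit contains an edge. This paper gives a short proof whose only imported result is Marcinkiewicz's theorem on characteristic functions. Each set of variables is represented by a subspace, and one rule, proved by changing a single edge coefficient, recovers a unit from its children. The proof needs fewer pure children than the original and places no restriction on overlaps. Two examples show where the original wording has to be qualified.

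## 1 Introduction

A linear acyclic causal model with non-Gaussian noise is identifiable when all its variables are measured (Shimizu et al., 2006). With latent variables, one line of work starts from the mixing matrix of overcomplete independent component analysis (Hoyer et al., 2008; Salehkaleybar et al., 2020; Adams et al., 2021; Dai et al., 2026). Another locates latent variables through their pure children, using tetrad constraints (Silva et al., 2006) or the generalized independent noise (GIN) condition (Xie et al., 2022; 2024).

Theorem 4 of Jin et al. (2024) belongs to the second line. It allows latent sets to overlap, to contain measured variables and to have measured parents. Its proof, the only one I know, follows a search algorithm. It imports a trek-separation criterion for GIN and a lemma of Xie et al. (2022). It also needs measured surrogates, separate rules for overlapping units, and a step that revises earlier clusters.

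The proof below uses none of this. Write each variable as its vector of coefficients on the noise terms. The size of a set is then a dimension, an overlap is an intersection of subspaces, and the ancestors of a set are the support of its subspace. Deleting the noise coordinates of a unit's pure children leaves the subspace of the unit. The contributions are as follows.

a.) A self-contained proof of identifiability (Theorem 3). For a unit of size $t$ it uses only $t+1$ pure children, where the original requires at least $2t$ child variables. The original condition on overlapping units is not needed.

b.) An exact account of the theorem's scope. The original statement also says that a particular search algorithm performs the identification. I use a different procedure, and that clause fails as written (Appendix B.1). Also, deciding which recovered sets count as atomic relies on the convention that parents come in whole units. With no such convention it can be impossible (Appendix B.2).

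## 2 Partially Observed Linear Non-Gaussian Acyclic Model

### 2.1 Model definition

Let $\mathcal G$ be a directed acyclic graph on a finite set $\mathbf V$ of variables, of which the subset $\mathbf X$ is measured. For $S\subseteq\mathbf V$, let $\mathrm{Pa}(S)$ be the set of parents of members of $S$. Let $\mathrm{An}(S)$ consist of $S$ and all its ancestors. A set $T$ is *ancestral* if $\mathrm{An}(T)=T$. Directed paths may have length zero.

**Definition 1** (PO-LiNGAM). The variables satisfy
$$v=\sum_{p\in \mathrm{Pa}(v)} b_{vp}\,p+\varepsilon_v ,\tag{1}$$
with nonzero edge coefficients and independent non-Gaussian noise terms of finite positive variance. The model is *rank-faithful* if every upper bound on the rank of a submatrix of $\mathrm{Cov}(\mathbf V)$ that holds at the true parameters holds for all parameters on $\mathcal G$.

Rank-faithfulness holds for almost all parameters and is assumed throughout. Jin et al. assume it in their Theorem 5, on which their proof rests.

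### 2.2 Graphical condition for identifiability

The next two definitions restate Definitions 2 and 3 of Jin et al.

**Definition 2** (Pure child). A set $C$ disjoint from $U$ is a pure child of $U$ if
$$U\subseteq \mathrm{Pa}(c)\subseteq U\cup C\qquad\text{for all }c\in C,$$
and $U$ d-separates $C$ from the other common children of $U$.

As in their Examples 1 and 2, a pure child may have internal edges but has no further outside parent.

**Definition 3** (Atomic unit). Measured singletons are atomic units. A set $U$ of size $t$ that contains a latent variable is an atomic unit if:

1. it has at least $t+1$ atomic units as pure children, each of which contains every atomic unit that it meets;
2. these children hold at least $t$ variables after some $t$ of the children are set aside;
3. when $t\ge2$, another atomic unit neighbors or overlaps it;
4. it cannot be decomposed, which I read as not being a union of smaller atomic units.

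**Identifiability condition.** *The atomic units cover $\mathbf V$.*

This is part a.) of the original condition, and it is assumed throughout. The children in clause 1 are pairwise disjoint, since two that meet contain each other. The proof never uses d-separation, clauses 2 and 3, or part b.) of the original condition. Clause 4 is used only in Proposition 2.

**Example 1.** Let $L_1\to X_0\to L_2$, and let $L_1$ and $L_2$ both be parents of $X_1,\dots,X_4$. Only the $X_i$ are measured. The atomic units are $\{L_1,L_2\}$ and the measured singletons.

## 3 Structure Identification in Three Phases

Let $a_v\in\mathbb R^{\mathbf V}$ list the coefficients of $v$ on the noise terms, and let $e_v$ be the standard unit vector. Equation (1) becomes
$$e_v=a_v-\sum_{p\in \mathrm{Pa}(v)} b_{vp}\,a_p .\tag{2}$$
Put $\langle S\rangle=\operatorname{span}\{a_v:v\in S\}$. Let $\pi_T$ be the coordinate projection onto $\mathbb R^T=\operatorname{span}\{e_v:v\in T\}$. Three facts are used repeatedly.

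- **(F1)** By (2), the $a_v$ form a basis. So the size, union and intersection of sets correspond to the dimension, sum and intersection of their subspaces. Also, $e_v\in\langle S\rangle$ iff $\{v\}\cup\mathrm{Pa}(v)\subseteq S$.
- **(F2)** If $T$ is ancestral, then $\langle T\rangle=\mathbb R^T$, by (F1).
- **(F3)** If $T$ is ancestral, no change of edge coefficients increases $\dim\pi_T\langle S\rangle$.

For (F3), let $A$ have rows $a_v$ and let $\Omega$ be the diagonal noise covariance. For any coefficients, $\mathrm{Cov}(S,T)=A_{S,T}\,\Omega_{T,T}\,A_{T,T}^{\top}$, and the last two factors are invertible. Hence $\dim\pi_T\langle S\rangle=\operatorname{rank}\mathrm{Cov}(S,T)$, and rank-faithfulness applies.

Call $(T;C_1,\dots,C_k)$ a *fan* if these sets are pairwise disjoint, and $T$ and every $T\cup C_i$ are ancestral. For a fan, write $H_i=\pi_T\langle C_i\rangle$. Two lemmas connect the graph with the subspaces. All proofs are in Appendix C.

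**Lemma 1** (Paths). *Let $T$ be ancestral and $W\subseteq T$. Then $\pi_T\langle S\rangle\subseteq\langle W\rangle$ iff every directed path from $T$ to $S$ meets $W$. Moreover, $\mathrm{An}(S)$ is the set of coordinates that do not vanish identically on $\langle S\rangle$.*

**Lemma 2** (Pure children). *Let $U$ have size $t$ and disjoint nonempty pure children $C_1,\dots,C_{t+1}$, and put $T=\mathrm{An}(U)$. Then $(T;C_1,\dots,C_{t+1})$ is a fan, $\mathrm{An}(C_i)=T\cup C_i$, and any $t$ of the spaces $H_i$ sum to $\langle U\rangle$.*

> **Algorithm 1: Identification from the distribution of $\mathbf X$**
>
> 1. Obtain the vectors $a_x$ for $x\in\mathbf X$ (Phase I).
> 2. Close the family of measured singletons under union, intersection, ancestors and the parent rule (Phase II).
> 3. Read the causal structure from the resulting subspaces (Phase III).

### 3.1 Phase I: Recovering the measured vectors

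Let $M$ be the matrix with rows $a_x$, $x\in\mathbf X$, so that $\mathbf X=M\varepsilon$.

**Proposition 1** (Identifying the mixing matrix). *The columns of $M$ are nonzero and pairwise non-proportional. Up to the order and scale of its columns, $M$ is the only matrix with this property such that $\mathbf X$ is distributed as $M\eta$ for some $\eta$ with independent non-Gaussian components.*

Reordering and rescaling coordinates affects nothing below, because every step uses only linear relations, coordinate axes and coordinate projections. So $M$ may be treated as known. To *recover* a set $S$ means to compute $\langle S\rangle$.

### 3.2 Phase II: Recovering the atomic units

By (F1), (F2) and Lemma 1, unions, intersections and ancestor sets of recovered sets can be recovered. In particular, one can check whether recovered sets form a fan. Only one more operation is needed.

**Theorem 1** (Parent rule). *Let $(T;C_1,\dots,C_k)$ be a fan, with $C=\bigcup_i C_i$ and $H=\sum_i H_i$. If omitting any one $H_i$ leaves the sum unchanged, then*
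$$H=\langle \mathrm{Pa}(C)\cap T\rangle .$$

Start with $\emptyset$ and the measured singletons. Apply union, intersection, $\mathrm{An}$ and Theorem 1 until nothing new appears, and call the resulting family $\mathcal F$. The process stops because every subspace produced is $\langle S\rangle$ for a set $S$ of true variables.

**Corollary 1** (Completeness). *Every atomic unit belongs to $\mathcal F$.*

**Example 2.** In Example 1, take $T=\mathrm{An}(X_1)\cap\mathrm{An}(X_2)=\{L_1,X_0,L_2\}$. Any two of $\pi_Ta_{X_1},\pi_Ta_{X_2},\pi_Ta_{X_3}$ span the same plane. The parent rule accepts this plane, which is $\langle\{L_1,L_2\}\rangle$.

### 3.3 Phase III: Reading off the causal structure

Choose a maximal chain $\emptyset=T_0\subsetneq\dots\subsetneq T_r=\mathbf V$ of ancestral members of $\mathcal F$, and call the differences $T_j\setminus T_{j-1}$ *layers*. Their coordinates are known by (F2). The numbers $|S\cap T_j|$ show which layers meet a given $S\in\mathcal F$.

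**Theorem 2** (Identifying parents). *For disjoint $S,W\in\mathcal F$, one has $\mathrm{Pa}(S)\subseteq S\cup W$ iff $e_v\in\langle S\cup W\rangle$ for every $v$ in a layer that meets $S$.*

If some $W$ passes this test, there is a smallest one, since $\mathcal F$ is closed under intersection. Denote it by $\mathrm{pa}(S)$.

Say that *parents come in whole units* if, for every atomic unit $U$, the set $\mathrm{pa}(U)$ is a union of atomic units whenever it is defined. This holds in particular if the outside parents of each unit form a set of units, which is how Jin et al. treat parents.

**Proposition 2** (Selecting the atomic units). *Suppose that parents come in whole units. Then the atomic units form the only family $\mathcal U\subseteq\mathcal F\setminus\{\emptyset\}$ that contains the measured singletons and has the following checkable properties:*

1. *no member is a union of smaller members;*
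2. *for each member $U$, the set $\mathrm{pa}(U)$, if defined, is a union of members;*
3. *each member $U$ other than a measured singleton equals $\mathrm{pa}(C)$ for some member $C$ such that $|\mathrm{An}(R)|>|\mathrm{An}(U)|$ for every nonempty $R\in\mathcal F$ with $R\subseteq C$.*

**Proposition 3** (Identifying individual variables). *If no atomic unit contains both ends of an edge, then the recovered subspaces determine every $a_v$ up to scale.*

**Example 3.** In Example 1, the first three layers are $\{L_1\},\{X_0\},\{L_2\}$. Theorem 2 shows that each of $\{L_1,L_2\}$ and $\{X_0\}$ has a parent in the other. Proposition 3 then recovers $L_1$ and $L_2$ individually.

### 3.4 Identifiability of the causal structure

**Theorem 3** (Identifiability of the causal graph). *Let $\mathbf X$ follow a rank-faithful PO-LiNGAM in which every latent variable lies in an atomic unit. Up to the names of the latent variables, the distribution of $\mathbf X$ determines:*

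- *(a) a family $\mathcal F$ of sets of variables that includes every atomic unit, with the sizes and overlaps of its members;*
- *(b) the causal structure among these members. That is, for $S,W,Z\in\mathcal F$ it determines:*
  - *the set $\mathrm{An}(S)$;*
  - *when $W\cap S=\emptyset$, whether $W$ contains all outside parents of $S$;*
  - *when $W\subseteq\mathrm{An}(Z)$, whether $W$ meets every directed path from $\mathrm{An}(Z)$ to $S$;*
- *(c) exactly which members are the atomic units, if parents come in whole units;*
- *(d) the entire graph $\mathcal G$, and its coefficients up to rescaling of the latent variables, if no atomic unit contains an edge.*

When the units are disjoint, (b) gives every arrow between them. Indeed, a unit $P$ has no edge into another unit $U$ iff $\mathbf V\setminus(U\cup P)$ contains all outside parents of $U$. When units overlap, the path relation in (b) is the t-separation by which Jin et al. assign parent units (their Theorem 1 and Remark 1). Parts (a), (b) and (d) do not need the convention in (c).

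## 4 Conclusions and Future Work

Once sets of variables are represented by subspaces, the identifiability of atomic units reduces to one closure rule. Nested and overlapping units need no separate treatment. Algorithm 1 is a population-level construction, and I make no claim about its statistical or computational efficiency. It remains to be seen whether independence tests alone can work with $t+1$ pure children.

## A Related Work

1.) *Mixing matrices.* The uniqueness part of Proposition 1 and its finite-difference proof are classical (Kagan et al., 1973, Chapter 10; Eriksson & Koivunen, 2004). Hoyer et al. (2008) and Salehkaleybar et al. (2020) read ancestry from the support of the mixing matrix. Adams et al. (2021) characterize when a whole graph is identifiable. Their non-redundancy condition fails when two latent variables have the same children, as is typical inside a unit.

2.) *Rank constraints.* Lemma 1 is an elementary case of the correspondence between ranks and vertex cuts (Sullivant et al., 2010; Dai et al., 2022). Theorem 1 adapts a known fact about generic sparse matrices: rows that are each spanned by the others span a coordinate subspace. That fact follows from the link between generic rank and matchings (Edmonds, 1967). Dai et al. (2026) use related edge ranks to characterize distributional equivalence for arbitrary graphs. None of these results is assumed here.

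3.) *Pure children.* Atomic units, and their discovery from the leaves upward, are taken from Jin et al. (2024). Li & Liu (2025) also locate latent variables from the leaves upward and then infer edges from the roots downward, as Proposition 3 does.

## B Where the Original Wording Needs Qualification

### B.1 The clause about the search algorithm

Example 1 satisfies both parts of the original identifiability condition. Its units $\{L_1,L_2\}$ and $\{X_0\}$ each have an edge into the other. The algorithm of Jin et al. removes a unit from its active set when it assigns that unit's parents, so it cannot return both arrows. Theorem 3 covers this graph.

### B.2 When parents do not come in whole units

Let $L_1,L_2,L_3$ be latent roots. Give $X_1,\dots,X_4$ the parents $L_1,L_2$, and give $X_5,\dots,X_{11}$ all three parents. The units containing latent variables are $\{L_1,L_2\}$ and $\{L_1,L_2,L_3\}$.

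Scale the latent variables so that $X_1=L_1+L_2+\varepsilon_{X_1}$, and replace $L_2$ by $L_2'=L_1+L_2$. This leaves $\mathbf X$ unchanged. The new graph gains the edge $L_1\to L_2'$ and loses $L_1\to X_1$. Now $\{L_1,L_2'\}$ has only three pure children and fails clause 2 of Definition 3. The only unit containing latent variables is $\{L_1,L_2',L_3\}$.

Both graphs satisfy the original condition. Their remaining parameters correspond by an invertible linear map, so both models are rank-faithful for almost all values. With Gaussian noise they are then faithful in the ordinary sense. They remain so for non-Gaussian noise close enough to Gaussian in total variation, because conditional independence is preserved under total-variation limits (Lauritzen, 2024, Theorem 1).

Thus one distribution has two different lists of atomic units, and Theorem 3(c) would be false without a proviso. Phase II recovers the two-element set in both models.

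## C Proofs

For a fan $(T;C_1,\dots,C_k)$ and $c\in C_i$, put
$$g_c=\sum_{p\in\mathrm{Pa}(c)\cap T}b_{cp}\,a_p .$$
Applying $\pi_T$ to (2) gives $g_c=\pi_Ta_c-\sum_{p\in\mathrm{Pa}(c)\cap C_i}b_{cp}\,\pi_Ta_p$. In a causal order this system is triangular with unit diagonal. Hence, for any values of the coefficients,
$$H_i=\operatorname{span}\{g_c:c\in C_i\}.\tag{3}$$
Changing coefficients on edges into the $C_i$ does not change $a_p$ for $p\in T$.

### C.1 Proof of Lemma 1

Suppose every directed path from $T$ to $S$ meets $W$. For $s\in S$, expand $a_s$ repeatedly by (2), stopping at members of $W$. This writes $a_s$ as a vector in $\langle W\rangle$ plus multiples of vectors $e_u$, where $u$ has a directed path to $s$ avoiding $W$. No such $u$ is in $T$. Since $\pi_T$ fixes $\langle W\rangle$, it follows that $\pi_Ta_s\in\langle W\rangle$.

Conversely, suppose a path from $u\in T$ to $s\in S$ avoids $W$. Set the coefficients on this path to $1$ and all others to $0$. Then $a_w=e_w$ for $w\in W$, while $a_s$ has $u$-coordinate $1$. So $\dim\pi_T\langle S\cup W\rangle>|W|$. By (F3) this also holds at the true coefficients, and therefore $\pi_T\langle S\rangle\not\subseteq\langle W\rangle$.

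Finally, $\langle S\rangle\subseteq\mathbb R^{\mathrm{An}(S)}$ by (F2). For $u\in\mathrm{An}(S)$, take the ancestral sets $T=\mathrm{An}(u)$ and $W=T\setminus\{u\}$. A path from $u$ to $S$ avoids $W$, so $\pi_T\langle S\rangle\not\subseteq\mathbb R^W$. Thus some vector in $\langle S\rangle$ has a nonzero $u$-coordinate. ∎

### C.2 Proof of Lemma 2

Each $c\in C_i$ is a child of every member of $U$, so $c\notin T$ by acyclicity. Its other parents lie in $C_i$. Hence $\mathrm{An}(C_i)=T\cup C_i$ and the sets form a fan. By (3), $H_i\subseteq\langle U\rangle$.

Take any $t$ of the children, pick one variable from each, and label these variables $c_u$, $u\in U$. Change the coefficients into each $c_u$ so that $g_{c_u}=a_u$. The sum of the $t$ spaces $H_i$ now has dimension $t$. By (F3) it had dimension at least $t$ before the change, so it was $\langle U\rangle$. ∎

### C.3 Proof of Proposition 1

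(i) For the first claim, it suffices to show that any $z\ne0$ with $Mz=0$ has at least three nonzero entries. The units cover $\mathbf V$, so $z\not\perp\langle U\rangle$ for some unit $U$. Choose one with $T=\mathrm{An}(U)$ as large as possible. It is not a measured singleton, since $Mz=0$.

Its pure children $C_1,\dots,C_{t+1}$ have larger ancestor sets, so $z\perp\langle C_i\rangle$. Then (2) gives $z_c=-g_c\cdot z$ for $c\in C_i$. By Lemma 2, at least two of the $H_i$ are not orthogonal to $z$. By (3), $z$ therefore has nonzero entries in two of the $C_i$. It has a third in $T$, because $\langle U\rangle\subseteq\mathbb R^T$.

(ii) Let $M\eta$ and $M'\eta'$ be two representations as in the statement, with columns $m_j$ and $m'_k$. Let $\psi_j$ and $\psi'_k$ be the logarithms, near $0$, of the characteristic functions of their components. For small $s$,
$$\sum_j\psi_j(m_j\cdot s)=\sum_k\psi'_k(m'_k\cdot s).$$
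Suppose $m_1$ is proportional to no column of $M'$. For each of the $n$ other columns $q$ of the two matrices, choose $h_q$ with $q\cdot h_q=0$ and $m_1\cdot h_q=1$. The operator $f(s)\mapsto f(s+\delta h_q)-f(s)$ kills the term belonging to $q$. Applying all $n$ operators shows that the $n$-th differences of $\psi_1$ vanish near $0$ for all small steps $\delta$.

Near $0$, the mollifications of $\psi_1$ therefore have zero $n$-th derivative. They are polynomials of degree less than $n$, and so is their limit $\psi_1$. Marcinkiewicz's theorem states that a characteristic function equal near $0$ to the exponential of a polynomial is Gaussian, possibly degenerate (Kagan et al., 1973, Chapter 1). This is a contradiction.

By symmetry, every column of either matrix is proportional to a column of the other. This matching is a bijection, because neither matrix has two proportional columns. ∎

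### C.4 Proof of Theorem 1

By (3), $H\subseteq\langle\mathrm{Pa}(C)\cap T\rangle$. For the reverse inclusion, take an edge $p\to c$ with $p\in T$ and $c\in C_i$, and add $1$ to $b_{cp}$. This replaces $g_c$ by $g_c+a_p$ and leaves all other generators in (3) unchanged.

The new sum contains $H$, because the spaces $H_j$ with $j\neq i$ already span $H$. Its dimension is at most $\dim H$ by (F3), so it equals $H$. Thus $H$ contains both $g_c$ and $g_c+a_p$, and hence $a_p$. ∎

### C.5 Proof of Corollary 1

Use downward induction on $|\mathrm{An}(U)|$. Measured singletons belong to $\mathcal F$. The pure children $C_1,\dots,C_{t+1}$ of any other unit $U$ have larger ancestor sets, so they belong to $\mathcal F$. So does $T=\mathrm{An}(C_1)\cap\mathrm{An}(C_2)=\mathrm{An}(U)$. By Lemma 2, the parent rule applies to this fan and returns $U$. ∎

### C.6 Proof of Theorem 2

The layers that meet $S$ cover $S$, so "if" follows from (F1).

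For "only if", let $\Lambda=T_j\setminus T_{j-1}$ meet $S$. By (F1), it suffices to show that $\Lambda\subseteq S$. If any $R\in\mathcal F$ meets $\Lambda$, maximality of the chain gives $T_{j-1}\cup\mathrm{An}(R\cap T_j)=T_j$. So every variable of $\Lambda$ has a directed path to $R\cap T_j$. This path stays in $\Lambda$, because $T_{j-1}$ and $T_j$ are ancestral. In particular, $R$ contains the last variable of $\Lambda$ in a fixed causal order.

Since $S$ and $W$ are disjoint, $W$ must therefore miss $\Lambda$. Given $v\in\Lambda$, walk backward along a path in $\Lambda$ from $v$ to $S$. As $\mathrm{Pa}(S)\subseteq S\cup W$, the walk never leaves $S$. Hence $v\in S$. ∎

### C.7 Proof of Proposition 2

The atomic units have property 1 by definition and property 2 by assumption. For property 3, take $C$ to be a pure child of $U$.

Let $\mathcal U$ and $\mathcal U'$ be two families as in the statement. Property 1 has the following consequence.

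(∗) If $C\in\mathcal U$ is a union of members of $\mathcal U'$, each of which is a union of members of $\mathcal U$, then $C\in\mathcal U'$.

Indeed, one of the innermost sets must equal $C$, and then so does the member of $\mathcal U'$ containing it. By (∗) and symmetry, it suffices to show that every member of either family is a union of members of the other.

Take a counterexample $U$ with $|\mathrm{An}(U)|$ largest, say $U\in\mathcal U$. It is not a measured singleton, so $U=\mathrm{pa}(C)$ as in property 3. No subset of $C$ is a counterexample, so (∗) gives $C\in\mathcal U'$. Property 2 for $\mathcal U'$ now makes $U$ a union of members of $\mathcal U'$, a contradiction. ∎

### C.8 Proof of Proposition 3

Call a nonempty $R\in\mathcal F$ *irreducible* if it is not a union of smaller members of $\mathcal F$. Since $R$ is the union of its intersections with the units, an irreducible $R$ lies inside a unit. It therefore contains no edge.

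Suppose $a_p$ is known up to scale for all $p$ in an ancestral set $T\ne\mathbf V$, starting from $T=\emptyset$. Find a coordinate $v\notin T$ and an irreducible $R$ with
$$e_v\in\langle R\rangle+\mathbb R^T .$$
Such a pair exists: take the first variable outside $T$ in a causal order, and the smallest member of $\mathcal F$ containing it.

For any such pair, (F1) gives $v\in R$ and $\mathrm{Pa}(v)\subseteq R\cup T$. Since $R$ contains no edge, $\mathrm{Pa}(v)\subseteq T\setminus R$. By (2), $a_v$ is the first component of $e_v$ in the direct sum $\langle R\rangle\oplus\langle T\setminus R\rangle$. Both summands are known, because $T\setminus R=\{p\in T:a_p\notin\langle R\rangle\}$. The set $T\cup\{v\}$ is ancestral, so the step can be repeated. ∎

### C.9 Proof of Theorem 3

By Proposition 1 and Theorem 1, the distribution of $\mathbf X$ determines the subspaces $\langle S\rangle$, $S\in\mathcal F$, up to the order and scale of the coordinates.

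(a) By Corollary 1, $\mathcal F$ includes every atomic unit. By (F1) and inclusion–exclusion, the subspaces determine the number of variables in each region of the Venn diagram of $\mathcal F$. The measured singletons are known members, so this fixes $\mathcal F$ up to the names of the latent variables.

(b) This follows from Lemma 1 and Theorem 2.

(c) This is Proposition 2.

(d) Proposition 3 gives the basis $(a_v)$ up to scale. The rows of $M$ show which basis vectors are measured and fix their scales. By (2), expanding $e_v$ in this basis reveals the parents of $v$ and their coefficients, up to the scales of the latent variables. ∎
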